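\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\epsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\ys}{y_{\star}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\qb}{\bar q}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Spiked Matrix Recovery at the Information-Theoretic Threshold\\ with Convolutional Generative Priors}
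\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative priors have been proposed as a way around the computational-to-statistical gap of sparse principal component analysis. The supporting guarantees for deep networks lose large polynomial factors in the depth, so they do not say whether efficient algorithms reach the statistical limit. We prove that they do for expansive random ReLU generators that are convolutional and use edge padding. At every depth, a polynomial-time algorithm matches the best possible estimator up to a universal constant, and this constant tends to one as the depth $d$ grows. For deep networks we find a sharp threshold at signal-to-noise ratio $\frac{4}{9\pi^2}d^2\log d$ per latent dimension. Below it, no estimator improves on ignoring the data, to leading order. Above it, our algorithm attains the optimal error, including its leading constant. On a fully connected network the same algorithm needs a signal-to-noise ratio of order $d^3$. The reason for the difference is that a convolutional generator acts as a spatially coupled code, in which the padding starts a wave of recovery that crosses the signal. The results hold for the spiked Wishart and Wigner models, in any spatial dimension, and for filters of side three.
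\end{abstract}

\section{Introduction}

We are interested in estimating a unit vector $\ys\in\R^n$, the spike, from a noisy rank-one matrix $Y$. We treat two standard models.
\begin{itemize}
\item In the \textbf{Spiked Wishart Model}, $Y\in\R^{N\times n}$ and
\begin{equation}\label{eq:wishart}
Y=u\,\ys^\T+\sigma\mathcal{Z},
\end{equation}
where $u\in\R^N$ and $\mathcal Z$ have independent $\mathcal N(0,1)$ entries.
\item In the \textbf{Spiked Wigner Model}, $Y\in\R^{n\times n}$ and
\begin{equation}\label{eq:wigner}
Y=\ys\ys^\T+\nu\mathcal{H},
\end{equation}
where $\mathcal H$ is symmetric, with independent entries $\mathcal N(0,1/n)$ above the diagonal and $\mathcal N(0,2/n)$ on it.
\end{itemize}
Structure in $\ys$ reduces the amount of data that is needed, but an efficient algorithm may be unable to collect the whole benefit. The best known example is sparsity.

Cocola, Hand and Voroninski \cite{CHV20} studied these models when $\ys$ is in the range of an expansive ReLU network $G:\R^k\to\R^n$ with $d$ Gaussian layers. They showed that least squares has a benign landscape once the number of samples is proportional to $k$, and read this as evidence that generative priors have no computational-to-statistical gap. To discuss the proportionality factor, define the signal-to-noise ratio per latent dimension by
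\begin{equation}\label{eq:snr}
\snr=\frac{N}{k\,\sigma^2(1+\sigma^2)}\quad\text{in \eqref{eq:wishart}},\qquad\qquad \snr=\frac{n}{k\,\nu^2}\quad\text{in \eqref{eq:wigner}}.
\end{equation}
The theorem of \cite{CHV20} requires $\snr\gtrsim d^{88}\log n$. This leaves room for a gap that grows with the depth, and the concern is not only about loose proofs. We will see that on a fully connected network, message passing stalls until $\snr$ is of order $d^3$.

In this paper we show that the no-gap principle holds in a sharp form when the layers are \emph{convolutional}, as they are in most image generators. We determine the information-theoretic threshold for deep networks, which is of order $d^2\log d$, together with its constant. We give a polynomial-time algorithm that succeeds at this threshold with asymptotically optimal error. We also show that at any depth the gap is at most a universal constant. The filters have i.i.d.\ entries, the observations are exactly \eqref{eq:wishart} or \eqref{eq:wigner}, and the algorithm receives no side information.

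\subsection{Problem formulation and main results}

Fix a spatial dimension $m\ge1$, with $m=2$ for images. Fix an odd filter side $w=2r+1\geq 3$ and put $F=\{-r,\dots,r\}^m$. A latent code $x=(x_s)_{s\in\cL}$ has $c$ channels at each site of the grid $\cL=\{1,\dots,L\}^m$, so that $k=c|\cL|$. We normalize it sitewise, and write
\[
\cX=\{x\in\R^k:\ \|x_s\|=1\text{ for all }s\in\cL\}.
\]
The code is extended outside the grid by repeating its boundary values, which is known as \emph{edge} or \emph{replicate padding}. Thus, if $\chi(s)$ is the point of $\cL$ nearest to $s\in\Z^m$, the layers are
\begin{equation}\label{eq:G}
G_0(x)_s=x_{\chi(s)},\qquad G_i(x)_s=\relu\Big(\sqrt{2/|F|}\;W_i\,\big(G_{i-1}(x)_{s+t}\big)_{t\in F}\Big)\in\R^{c_i}.
\end{equation}
Here $c_0=c$, and the filter matrix $W_i\in\R^{c_i\times|F|c_{i-1}}$ is shared by all sites. The output is read on the grid $\Omega=\{1-B,\dots,L+B\}^m$:
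\[
G(x)=|\Omega|^{-1/2}\big(G_d(x)_s\big)_{s\in\Omega}\in\R^n,\qquad y(x)=G(x)/\|G(x)\|.
\]
The margin is $B=C_0wd$ for a large universal integer $C_0$. It is comparable to the receptive field, and occupies a vanishing fraction of the output as $L$ grows. The map $G$ is a bias-free ReLU network as in \cite{CHV20}, with structured weight matrices.

The spike is $\ys=y(\xs)$ for an unknown $\xs\in\cX$. We measure error by the usual loss for principal components,
\[
\loss(\hat y)=\sin^2\angle(\hat y,\ys).
\]
Deep ReLU networks contract angles, so an estimator that ignores $Y$ already achieves a loss $V_d\sim 9\pi^2/(2d^2)$. This is the baseline to beat.

\begin{thm}[Informal]
Let the filters in \eqref{eq:G} be Gaussian and sufficiently expansive, and let the grid and the number of channels be large. There is a polynomial-time algorithm with the following properties in both spiked models.
\begin{enumerate}[label=\Alph*.]
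\item At every depth, it matches the best estimator up to a factor in the loss and a factor in $\snr$. Both factors are bounded by a universal constant and tend to $1$ as $d\to\infty$.
\item For large $d$ there is a sharp threshold at
\[
\lambda_d^\star=\frac{4}{9\pi^2}\,d^2\log d .
\]
Below it, every estimator has loss at least $(1-o(1))V_d$. Above it, the algorithm has loss $(1+o(1))/\snr$, and no estimator does better.
\end{enumerate}
\end{thm}

For the Wishart model, the statistical and the polynomial-time sample complexities are therefore both
\[
N=(1+o(1))\,\frac{4}{9\pi^2}\,\sigma^2(1+\sigma^2)\,k\,d^2\log d .
\]
Beyond this point the loss is $(1+o(1))\sigma^2(1+\sigma^2)k/N$. This is the loss of PCA in a known $k$-dimensional subspace, with no factor of $d$ or $\log n$.

The mechanism comes from coding theory. A latent vector at a corner of the grid is repeated by the padding, which makes it easy to estimate. Neighboring latent vectors pass through the same neurons, so knowing one of them raises the effective signal-to-noise ratio of the next. Recovery then spreads along the edges and into the interior. We prove that this wave keeps moving essentially whenever recovery is statistically possible.

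Our results have three limitations. First, we do not quantify how large the expansion factor and the number of channels must be, although the former does not depend on the latter. Second, the proof uses edge padding and does not cover zero or circular padding. Third, for fully connected networks we show only that our algorithm stalls, and claim no lower bound against other algorithms.

\section{Related work}

\subsubsection*{Recovery with a generative network prior}

The gap in sparse PCA is supported by reductions from planted clique \cite{BR13}. For generative priors, the landscape analysis of \cite{CHV20} builds on \cite{HV}. It was turned into a convergence theorem in \cite{CHV21}, and its expansivity assumption was relaxed in \cite{DRZ20,Coc22}. These guarantees concern fully connected networks and lose polynomial factors in $d$. The projected power method of \cite{LLGHS22} handles general Lipschitz generators, given a projection oracle and a good initial point. Inversion of two-layer convolutional generators is studied in \cite{MAK18}. The effect of depth on worst-case inversion with unlimited computation is studied in \cite{MP26}.

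Aubin et al.\ \cite{ALMKZ19} derived the mutual information and the state evolution of message passing for spiked models with fully connected generative priors. They found numerically that, in the cases they examined, the state evolution has a single stable fixed point, so that there is no gap. Gaps do appear in related problems \cite{ALBKZ20}. For deep ReLU networks the scalar state evolution has a bad stable fixed point, and our task is to get past it.

\subsubsection*{Spatial coupling and threshold saturation}

A chain of locally coupled copies of a system, seeded at one end, can often be decoded by message passing up to the optimal threshold. This was proved for LDPC codes in \cite{KRU11}, and then carried to compressed sensing \cite{KMSSZ12,DJM13} and generalized linear models \cite{CHV23}. In those works the coupling is designed into the code or the measurements. In rank-one matrix estimation, where the observations cannot be designed, it has been used as a proof device \cite{BDMKLZ16}.

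The closest work to ours is that of Daniels, Gerbelot, Krzakala and Zdeborov\'a \cite{DGKZ22}. They observed that a random convolutional layer has the structure of a spatially coupled matrix. They used this to prove that, with circular boundary conditions, message passing has the \emph{same} state evolution as for dense layers. We show that edge padding changes the threshold, and moves it to the information-theoretic one.

Our saturation proof uses the shift argument of \cite{DJM13,YJNP14}. That argument normally needs a coupling window of diverging width, whereas convolutional filters are small. The new ingredient is a regularity estimate that is uniform in the depth, and that gives saturation for $w=3$ as $d\to\infty$.

\section{Low-rank matrix recovery under a convolutional network prior}

For a matrix $W$ and a vector $b$ let $W_{+,b}=\diag(Wb>0)W$. Our only assumption on the filters is the Weight Distribution Condition (WDC) of \cite{HV}, which also underlies \cite{CHV20}.

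\begin{assumption}\label{hyp}
Each $W\in\{W_1,\dots,W_d\}$ satisfies the WDC with constant $\eps$. That is, for all nonzero $b,b'$ at angle $\theta$,
\[
\Big\|W_{+,b}^\T W_{+,b'}-\frac{\pi-\theta}{2\pi}I-\frac{\sin\theta}{2\pi}M_{b\leftrightarrow b'}\Big\|\le\eps,
\]
where $M_{b\leftrightarrow b'}$ exchanges $b/\|b\|$ and $b'/\|b'\|$ and vanishes on $\{b,b'\}^\perp$.
\end{assumption}

By \cite[Theorem 3.2]{DRZ20}, an $n_1\times n_0$ matrix with i.i.d.\ $\mathcal N(0,1/n_1)$ entries satisfies the WDC with probability at least $1-e^{-n_0/C}$ when $n_1\ge C\eps^{-2}\log(1/\eps)n_0$. Here and below $C$ denotes a universal constant, which may change from line to line. Gaussian filters with a large constant expansion factor thus satisfy Assumption \ref{hyp} with probability at least $1-de^{-c/C}$.

The answer is expressed through the ReLU kernel $\kappa$ of \cite{CS09}, its $d$-fold iterate, and an entropy $S$:
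\[
\kappa(q)=\frac{\sqrt{1-q^2}+(\pi-\arccos q)\,q}{\pi},\qquad K_d=\kappa\circ\dots\circ\kappa,\qquad S(q)=-q-\log(1-q).
\]
For $\lambda>0$ define
\begin{equation}\label{eq:potential}
\iota_d(\lambda)=\frac12\min_{0\le q<1}\big\{\lambda(1-K_d(q))+S(q)\big\}.
\end{equation}
Let $q_d(\lambda)$ be the largest minimizer, and put
\[
\ell_d(\lambda)=1-K_d(q_d(\lambda)),\qquad V_d=1-K_d(0).
\]

In the statements below, $m,d,w,\sigma$, the signal-to-noise ratio and the accuracy are fixed, and $N$ is rounded to an integer. A claim holds \emph{for all large networks} if, for every sufficiently large $L$, there are $\eps>0$ and $c_{\min}$ such that it holds whenever $c\ge c_{\min}$ and Assumption \ref{hyp} is satisfied. The parameters $T,J$ of the algorithm do not depend on $c$.

\begin{thm}[Optimal recovery at every depth]\label{thm:main}
There are constants $1<C_d\le C$, with $C_d\to1$ as $d\to\infty$, such that the following holds. Let $m,d\ge1$, let $w\ge3$ be odd, and let $\sigma,\lambda,\delta>0$. In both spiked models, for all large networks:
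\begin{enumerate}[label=\Alph*.]
\item If $\snr=\lambda/C_d$ and $\xs$ is uniform on $\cX$, then every estimator satisfies
\[
\E\loss(\hat y)\ge \ell_d(\lambda)/C_d-\delta .
\]
\item If $\snr=C_d\lambda$, then for every $\xs\in\cX$, Algorithm \ref{alg} runs in time polynomial in $n$ and $N$, and with probability at least $1-\delta$ its output satisfies
\[
\loss(\hat y)\le\ell_d(\lambda)+\delta,\qquad \max_{s\in\cL}\|\hat x_s-\xs_s\|^2\le1-q_d(\lambda)+\delta .
\]
\end{enumerate}
\end{thm}

Part A is a Bayesian bound and Part B is uniform in $\xs$, so the theorem describes both the Bayes and the minimax risk. For deep networks it yields an all-or-nothing transition.

\begin{cor}[Sharp threshold]\label{cor}
For each $\eta\in(0,1)$ there is $d_0$ such that the following holds for $d\ge d_0$, every $m$, $w\ge3$, $\sigma$ and $\snr$, and all large networks. Let $\xs$ be uniform on $\cX$.
\begin{enumerate}[label=\Alph*.]
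\item If $\snr\le(1-\eta)\lambda_d^\star$, every estimator has $\E\loss\ge(1-\eta)V_d$.
\item If $\snr\ge(1+\eta)\lambda_d^\star$, every estimator has $\E\loss\ge(1-\eta)/\snr$, and Algorithm \ref{alg} has $\E\loss\le(1+\eta)/\snr$.
\end{enumerate}
\end{cor}

The proof passes through the denoising problem
\begin{equation}\label{eq:denoise}
z=\sqrt{\gamma k}\,\ys+Z,\qquad Z\sim\mathcal N(0,I_n).
\end{equation}
For this problem the gap also vanishes at any \emph{fixed} depth as the filters become wide.

\begin{prop}\label{prop:denoise}
Consider \eqref{eq:denoise}, and let $\lambda,\delta>0$. For all large networks:
\begin{enumerate}[label=\Alph*.]
\item If $\gamma<\lambda$ and $\xs$ is uniform on $\cX$, every estimator has $\E\|\hat y-\ys\|^2\ge\ell_d(\lambda)-\delta$.
\item If $\gamma>e^{C/\sqrt w}\lambda$, then for every $\xs\in\cX$, Algorithm \ref{alg} applied to $z$ has $\|\hat y-\ys\|^2\le\ell_d(\lambda)+\delta$ with probability at least $1-\delta$.
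\end{enumerate}
\end{prop}

\subsection{Outline of the proofs}

Let $\Av$ be the averaging operator $(\Av q)_s=|F|^{-1}\sum_{t\in F}q_{s+t}$. For a profile $q:\Z^m\to[-1,1]$ define
\begin{equation}\label{eq:kernel}
\mathcal K_0[q]=q,\qquad \mathcal K_i[q]_s=\kappa\big((\Av\mathcal K_{i-1}[q])_s\big).
\end{equation}
This is the kernel recursion of a wide convolutional network \cite{XBSSP18}. For $q\in[-1,1]^{\cL}$ put
\[
\xi(q)=\frac1{|\Omega|}\sum_{s\in\Omega}\mathcal K_d[q\circ\chi]_s .
\]
Under the WDC, $\langle G(x),G(x')\rangle$ is close to $\xi(R)$, where $R_s=\langle x_s,x'_s\rangle$.

The proof has four steps.
\begin{enumerate}
\item Multiplying the data by one output of the network reduces both spiked models to denoising. This costs a factor $\alpha=K_d(0)^2$ in $\snr$, where $\alpha\ge\pi^{-2}$ and $\alpha\to1$ as $d\to\infty$.
\item We give a denoiser whose sitewise overlaps with $\xs$ follow an explicit recursion driven by $\nabla\xi$.
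\item We show that this recursion reaches the \emph{global} minimizer in \eqref{eq:potential}. The key fact is that $\xi$ is comparably sensitive to neighboring sites, however deep the network. Averaging smooths the profile and the ReLU contracts it, so that layer $i$ contributes only $O(i^{-5/4})$ to the logarithm of the ratio of sensitivities.
\item We bound the mutual information above and below in terms of $\iota_d$. An estimator that was too accurate would leave too little information for additional data to provide.
\end{enumerate}

\section{An orthogonalized message passing method}

Let $\Lambda_x\in\R^{n\times k}$ be the linear map obtained from $G$ by freezing the active neurons at $x$. Then $G(x)=\Lambda_xx$, and $\Lambda_x$ is the Jacobian of $G$ wherever no preactivation vanishes. For $\gamma>0$ define the \emph{state evolution}
\begin{equation}\label{eq:SE}
q^0=0,\qquad \frac{q^{t+1}_s}{1-q^{t+1}_s}=\gamma\,|\cL|\,\partial_s\xi(q^t),\qquad s\in\cL .
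\end{equation}
These numbers increase with $t$ and do not depend on the data.

The algorithm backpropagates the data through the network at $J$ probe points around its current estimate. At each step it keeps only measurements orthogonal to the earlier ones, so that their noise is fresh. Building an estimate from orthogonal increments is an idea from spin glass optimization \cite{Sub21,Mon19}, and the analysis uses Gaussian conditioning in the manner of \cite{Bol14}.

\begin{algorithm}[H]
\caption{Orthogonalized message passing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} filters $W_i$, data $Y$, number of steps $T$, number of probes $J$
\State Draw a uniformly random orthonormal system $e$, $(e_{t,j})_{0\le t\le T,\,1\le j\le J}$ in $\R^c$, with span $E$
\State $\mu\gets y(e,\dots,e)$, \ $\alpha\gets K_d(0)^2$
\State Wigner: $z\gets(\sqrt n/\nu)\,Y\mu$, \ $\gamma\gets\alpha\,\snr$
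\State Wishart: $z\gets Y^\T Y\mu/(\sigma\|Y\mu\|)$, \ $\gamma\gets\alpha\,\snr\,(1+\sigma^2)/(\alpha+\sigma^2)$
\State Compute $q^0,\dots,q^T$ from \eqref{eq:SE}, and set $\hat x^0\gets0$, $A_{-1}\gets0$
\For{$t=0,\dots,T$}
\State $x^{t,j}_s\gets\hat x^t_s+\sqrt{1-q^t_s}\;e_{t,j}$ for all $s\in\cL$ and $j\le J$
\If{$t=T$} \Return $\hat x=\hat x^T$ and $\hat y=J^{-1}\sum_jG(x^{T,j})$
\EndIf
\State $A_t\gets J^{-1}\sum_j\Lambda_{x^{t,j}}$
\State $\Pi_t\gets$ the block-diagonal projector whose block $\Pi_{t,s}$ has kernel $E+\mathrm{span}(v_s^0,\dots,v_s^{t-1})$
\State $P_t\gets$ the projector onto the span of $\mu$ and the columns of $U_0,\dots,U_{t-1}$
\State $U_t\gets(I-P_t)(A_t-A_{t-1})\Pi_t$
\State $v^t_s\gets(U_t^\T z)_s/\|(U_t^\T z)_s\|$ and $\hat x^{t+1}_s\gets\hat x^t_s+\sqrt{q_s^{t+1}-q_s^t}\;v^t_s$ for all $s\in\cL$
\EndFor
\end{algorithmic}
\end{algorithm}

All projectors are orthogonal. If $(U_t^\T z)_s=0$, we let $v_s^t$ be any unit vector in the range of $\Pi_{t,s}$. For denoising, $z$ and $\gamma$ are given and lines 4 and 5 are skipped. The cost is $TJ$ Jacobian evaluations and elementary linear algebra.

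\begin{thm}[State evolution]\label{thm:SE}
Fix $m,d,L,T,\sigma$, the signal-to-noise ratio, any odd $w\ge1$ and any margin $B\ge0$. As $\eps\to0$, $J\to\infty$ and $c/J\to\infty$,
\[
\|\hat x_s-\xs_s\|^2\to1-q^T_s,\qquad \loss(\hat y)\to1-\xi(q^T),\qquad\|\hat y-\ys\|^2\to1-\xi(q^T)
\]
in probability, uniformly over $\xs\in\cX$ and over filters satisfying Assumption \ref{hyp}.
\end{thm}

\begin{thm}[Threshold saturation]\label{thm:sat}
Let $w\ge3$ and $B=C_0wd$. There are constants $1\le\Gamma(d,w)\le e^{C/\sqrt w}$, with $\sup_w\Gamma(d,w)\to1$ as $d\to\infty$, such that for all $\lambda>0$,
\[
\gamma\,|\cL|/|\Omega|>\Gamma(d,w)\,\lambda\quad\Longrightarrow\quad\lim_{t\to\infty}q^t_s\ge q_d(\lambda)\ \text{ for all }s\in\cL .
\]
\end{thm}

To see what convolution contributes, take $L=w=1$ and $B=0$, which is a fully connected network. Then \eqref{eq:SE} reads $q^{t+1}/(1-q^{t+1})=\gamma K_d'(q^t)$. Lemma \ref{lem:scalar} gives $K_d'(1/2)\le Cd^{-3}$. Hence, for $\snr\le d^3/C$, the iterates never exceed $1/2$ and the loss stays at $(1-o(1))V_d$. The same scalar recursion governs the interior sites when $w=1$ and the grid is padded. Filters of side three thus lower the threshold of the algorithm by a factor of order at least $d/\log d$, and by Corollary \ref{cor} no algorithm can lower it further.

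\appendix

\section{Threshold saturation under deterministic conditions}

Nothing in this appendix involves the noise. We state two preliminary lemmas, prove Theorem \ref{thm:sat}, and then prove the lemmas.

\subsection{Notation}

Norms are Euclidean for vectors and spectral for matrices. We write $f\asymp g$ if $g/C\le f\le Cg$, and we abbreviate $K=K_d$. A vector $\beta\in\R^{\cL}$ acts on $\R^k$ blockwise, as $\diag(\beta)$.

We have $S'(q)=q/(1-q)$ and $\kappa'(q)=1-\arccos(q)/\pi$. So $\kappa$ is increasing, convex and $C^1$ on $[-1,1]$. Moreover $\kappa(q)\ge q$, $\kappa(0)=1/\pi$, $\kappa(1)=1$, and $\frac12\le\kappa'\le1$ on $[0,1]$. It follows that $\mathcal K_i[q]_s$ and $\xi(q)$ are nondecreasing, convex and $C^1$ functions of $q$.

Let $(X_i)$ be the random walk from $0$ with steps uniform in $F$. By the chain rule, the \emph{sensitivity} of the output to site $s$ is
\begin{equation}\label{eq:a}
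a_s[q]:=\sum_{s'\in\Z^m}\frac{\partial\mathcal K_d[q]_{s'}}{\partial q_s}=\E\prod_{i=1}^d\kappa'\big((\Av\mathcal K_{i-1}[q])_{s+X_i}\big).
\end{equation}
It is nondecreasing in $q$ and depends only on the sites within $\ell^\infty$ distance $2rd$ of $s$. If $q$ equals a constant $q_0$ on those sites, then $a_s[q]=K'(q_0)$. If $q$ depends on a single coordinate, then $a_s[q]$ agrees with its one-dimensional version.

Let $\Omega^\circ=\{1-B+rd,\dots,L+B-rd\}^m$. A site of $\Omega^\circ$ influences only outputs in $\Omega$. Therefore
\begin{equation}\label{eq:sens}
|\Omega|\,\partial_s\xi(q)\ \ge\sum_{s'\in\Omega^\circ:\ \chi(s')=s}a_{s'}[q\circ\chi],\qquad s\in\cL .
\end{equation}

\subsection{Preliminaries}

The first lemma describes the scalar problem \eqref{eq:potential}. The angle asymptotics behind part (i) are well known; see \cite{HV,MP26}.

\begin{lemma}\label{lem:scalar}
For $q=\cos\theta\in[0,1)$ let $H_d(q)=\dfrac{1-K_d(q)}{(1-q)K_d'(q)}$.
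\begin{enumerate}[label=(\roman*)]
\item We have $1-K_d(q)\asymp\theta^2/(1+d\theta)^2$, $H_d(q)\asymp1+d\theta$ and $|\log H_d(q)|\le Cd\theta$. If $d\theta\to\infty$, then $1-K_d(q)\sim V_d\sim9\pi^2/(2d^2)$.
\item For each $\eta>0$ and all sufficiently large $d$, no $\lambda$ has $q_d(\lambda)\in[\eta,1-\eta]$.
\item Fix $\eta\in(0,1)$ and let $d\to\infty$. Then $\ell_d(\lambda)\sim V_d$ uniformly for $\lambda\le(1-\eta)\lambda_d^\star$, and $\ell_d(\lambda)\sim1/\lambda$ uniformly for $\lambda\ge(1+\eta)\lambda_d^\star$.
\end{enumerate}
\end{lemma}

Using (i), we fix $C_0$ so that $B-3rd\ge\sup_qH_d(q)$.

The second lemma is the only place where the WDC is used.

\begin{lemma}\label{lem:gram}
Let Assumption \ref{hyp} hold. Let $x,x'\in\cX$, put $R_s=\langle x_s,x_s'\rangle$, and let $h,h'\in\R^k$ have norm at most $1$. Then $\|\Lambda_x\|\le(1+2\eps)^{d/2}$, and:
\begin{enumerate}[label=(\roman*)]
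\item $\langle G(x),G(x')\rangle=\xi(R)+o(1)$. In particular $\|G(x)\|=1+o(1)$.
\item If $h_s\perp x_s$ for all $s$, then $\langle\Lambda_xh,G(x')\rangle=\sum_s\partial_s\xi(R)\langle h_s,x'_s\rangle+o(1)$.
\item If $h_s\perp x_s,x'_s$ for all $s$, then $\langle\Lambda_xh,\Lambda_{x'}h'\rangle=\sum_s\partial_s\xi(R)\langle h_s,h'_s\rangle+o(1)$.
\end{enumerate}
Here $o(1)\to0$ as $\eps\to0$, uniformly in $x,x',h,h'$ and in the numbers of channels.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:sat}}

We first work on the line $\Z$. The next lemma is the depth-uniform regularity estimate.

\begin{lemma}\label{lem:harnack}
Let $p:\Z\to[0,1]$ be nonincreasing, and put $\rho_s=a_s[p]/a_{s+1}[p]$. Then
\begin{equation}\label{eq:harnack}
\log\rho_s\le\sum_{i\ge1}\min\Big\{\frac{C}{\sqrt w\;i^{5/4}},\ \sqrt{\sup p},\ \sqrt{1-p_{s+2ri+1}}\Big\}.
\end{equation}
In particular $\rho_s\le\bar\rho_w:=e^{C/\sqrt w}$, whatever the depth.
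\end{lemma}

\begin{proof}
Let $Q_0=p$ and $Q_i=\Av\mathcal K_{i-1}[p]$ for $i\ge1$. These profiles are nonincreasing with values in $[0,1]$. Put $\omega_i(j)=Q_i(j)-Q_i(j+1)\ge0$. We have $\omega_1=\Av\omega_0$. Since $Q_{i+1}=\Av\kappa(Q_i)$ for $i\geq1$, and $\kappa$ is increasing and $1$-Lipschitz,
\begin{equation}\label{eq:heat}
\omega_{i+1}\le\Av\omega_i\qquad(i\ge0).
\end{equation}

Next, $Q_i\ge K_{i-1}(0)$ for $i\ge1$. Lemma \ref{lem:scalar}(i) then gives $\sum_j\omega_i(j)\le C/(i+1)^2$ for all $i\ge0$.

We also have $\max_j\mathbb P(X_i=j)\le C/(w\sqrt i)$ for $i\ge1$. This is clear for $i=1$. For $i\ge2$ it follows by Fourier inversion, because the characteristic function $\sin(wt/2)/(w\sin(t/2))$ of a step has modulus at most $e^{-w^2t^2/C}$ for $|t|\le2\pi/w$, and at most $\pi/(w|t|)$ for $|t|\le\pi$.

Applying \eqref{eq:heat} from layer $\lfloor i/2\rfloor$ to layer $i$ and combining the last two estimates gives
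\[
\max_j\omega_i(j)\le Cw^{-1}i^{-5/2}.
\]
Applying \eqref{eq:heat} from layer $0$ gives, for $|j-s|\le ri$,
\[
\omega_i(j)\le\max_{|j'-s|\le2ri}\omega_0(j')\le\min\{\sup p,\ 1-p_{s+2ri+1}\}.
\]
Finally, for $0\le q'\le q\le1$,
\[
\log\frac{\kappa'(q)}{\kappa'(q')}\le\frac2\pi(\arccos q'-\arccos q)\le\frac2\pi\arccos\big(1-(q-q')\big)\le\sqrt{q-q'} .
\]
Now use the same walk in \eqref{eq:a} for the sites $s$ and $s+1$. Along every path, the logarithm of the ratio of the two products is at most $\sum_i\sqrt{\omega_i(s+X_i)}$. Since $|X_i|\le ri$, this proves \eqref{eq:harnack}.
\end{proof}

Given $\lambda,\gamma'>0$, write $\qb=q_d(\lambda)$ and consider the following recursion on $\Z$. For $s\le1$ we hold $p^t_s=\qb$. For $s\ge2$ we set
\begin{equation}\label{eq:half}
p^0_s=0,\qquad p^{t+1}_s=\min\Big\{\qb,\ \frac{\gamma'a_s[p^t]}{1+\gamma'a_s[p^t]}\Big\}.
\end{equation}
Define $\Gamma(d,w)$ as the infimum of all $\Gamma\ge1$ such that $p^t_s\to\qb$ for every $s$, every $\lambda$ and every $\gamma'>\Gamma\lambda$.

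\begin{lemma}\label{lem:wave}
We have $\Gamma(d,w)\le\bar\rho_w$, and $\sup_w\Gamma(d,w)\to1$ as $d\to\infty$.
\end{lemma}

\begin{proof}
The map $a$ is monotone and commutes with shifts. So $p^t_s$ is nondecreasing in $t$ and nonincreasing in $s$, and $p^t$ converges to a nonincreasing fixed point $p$. Suppose that $p_\infty:=\lim_{s\to\infty}p_s<\qb$. We will bound $\gamma'/\lambda$ from above.

Let $s_0$ be the last site with $p_s=\qb$, and write $a_s=a_s[p]$. Then
\begin{equation}\label{eq:fixed}
\gamma'a_s=S'(p_s)\qquad\text{for }s>s_0 .
\end{equation}
Compare $p$ with its shift $(p_{s+1})_s$. By convexity, for every $j$,
\[
\mathcal K_d[p]_j-\mathcal K_d[p]_{j+1}\le\sum_s\frac{\partial\mathcal K_d[p]_j}{\partial p_s}\,(p_s-p_{s+1}).
\]
Summing over $j$ gives $K(\qb)-K(p_\infty)\le\sum_{s\ge s_0}a_s(p_s-p_{s+1})$.

Put $\Sigma=S(\qb)-S(p_\infty)>0$. Since $\qb$ is a global minimizer in \eqref{eq:potential}, we have $\Sigma\le\lambda(K(\qb)-K(p_\infty))$. Using $a_s=\rho_sa_{s+1}$ and \eqref{eq:fixed}, we obtain
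\begin{equation}\label{eq:shift}
\frac{\gamma'}{\lambda}\,\Sigma\le\sum_{s\ge s_0}\rho_s\,S'(p_{s+1})(p_s-p_{s+1}).
\end{equation}
By convexity of $S$, the same sum without the factors $\rho_s$ is at most $\Sigma$. Lemma \ref{lem:harnack} now gives $\gamma'/\lambda\le\bar\rho_w$, which is the first claim.

For the second claim fix $\delta>0$. By \eqref{eq:fixed}, for $s>s_0$,
\[
\frac{1-p_{s+1}}{1-p_s}=\frac{1+\gamma'a_s}{1+\gamma'a_{s+1}}\le\bar\rho_w .
\]
Hence $1-p_{s+2ri+1}\le\bar\rho_w^{\,2ri}(1-p_{s+1})$ for $s\ge s_0$. Insert this in \eqref{eq:harnack} and use dominated convergence. We find $\eta>0$ such that, for $s\geq s_0$,
\begin{equation}\label{eq:good}
\rho_s\le1+\delta\qquad\text{whenever }\ \qb\le\eta\ \text{ or }\ p_{s+1}\ge1-\eta .
\end{equation}
The number $\eta$ does not depend on $d$, $\lambda$ or $\gamma'$. It can also be taken independent of $w$, because only finitely many $w$ have $\bar\rho_w>1+\delta$.

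Choose $\eta'<\eta$ with $S(1-\eta')-S(1-\eta)\ge\bar\rho_3/(\eta\delta)$. By Lemma \ref{lem:scalar}(ii), for $d\ge d_0(\delta)$ either $\qb<\eta'$ or $\qb>1-\eta'$.

If $\qb<\eta'$, or if $p_\infty\ge1-\eta$, then \eqref{eq:good} applies to every term of \eqref{eq:shift}, and $\gamma'/\lambda\le1+\delta$. Otherwise $\qb>1-\eta'$ and $p_\infty<1-\eta$, so $\Sigma\ge\bar\rho_3/(\eta\delta)$. The terms of \eqref{eq:shift} with $p_{s+1}<1-\eta$ then add up to at most
\[
\bar\rho_3\,S'(1-\eta)\le\bar\rho_3/\eta\le\delta\Sigma .
\]
The others add up to at most $(1+\delta)\Sigma$. In all cases $\gamma'/\lambda\le1+2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Put $\gamma'=\gamma|\cL|/|\Omega|>\Gamma(d,w)\lambda$. The iterates \eqref{eq:SE} increase to a fixed point $q\in[0,1)^{\cL}$, which satisfies $S'(q_s)=\gamma'|\Omega|\,\partial_s\xi(q)$. We prove by induction on $j=0,\dots,m$ that
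\begin{equation}\label{eq:faces}
q_s\ge\qb\quad\text{for all }s\in\cL\text{ with }s_{j+1},\dots,s_m\in\{1,L\}.
\end{equation}
The case $j=m$ is the theorem.

\emph{Corners.} Let $j=0$ and let $s$ be a corner. Move every coordinate of $s$ outward by an amount between $2rd$ and $B-rd$. This produces at least $B-3rd\ge H_d(q_s)$ sites $s'\in\Omega^\circ$ with $\chi(s')=s$, and each has $a_{s'}[q\circ\chi]=K'(q_s)$. By \eqref{eq:sens},
\[
S'(q_s)\ge\gamma'H_d(q_s)K'(q_s)\ge\lambda\,\frac{1-K(q_s)}{1-q_s}.
\]
Suppose that $q_s<\qb$. Convexity of $K$, optimality of $\qb$ and strict convexity of $S$ give
\[
\lambda\,\frac{1-K(q_s)}{1-q_s}\ge\lambda\,\frac{K(\qb)-K(q_s)}{\qb-q_s}\ge\frac{S(\qb)-S(q_s)}{\qb-q_s}>S'(q_s),
\]
which is a contradiction.

\emph{Faces.} Assume \eqref{eq:faces} for $j-1$. Fix $s_{j+1},\dots,s_m\in\{1,L\}$, and let $\mathcal D$ be the set of sites of $\cL$ with these last coordinates. We show by induction on $t$ that $q_s\ge p^t_{s_j}$ for all $s\in\mathcal D$, with $p^t$ as in \eqref{eq:half}.

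If $s_j\in\{1,L\}$, then $q_s\ge\qb\ge p^t_{s_j}$ for every $t$. This also settles the case $t=0$. For any other $s\in\mathcal D$, let $s'\in\Omega^\circ$ be obtained by moving the coordinates $j+1,\dots,m$ outward by $2rd$. Every site $s''$ within distance $2rd$ of $s'$ has $\chi(s'')\in\mathcal D$. Moreover $q_{\chi(s'')}\ge p^t_{s''_j}$. This follows from the induction on $t$ if $1\le s''_j\le L$, and from $\chi(s'')_j\in\{1,L\}$ otherwise. By \eqref{eq:sens} and monotonicity,
\[
S'(q_s)\ge\gamma'a_{s'}[q\circ\chi]\ge\gamma'a_{s_j}[p^t],
\]
so $q_s\ge p^{t+1}_{s_j}$. Letting $t\to\infty$ proves \eqref{eq:faces} for $j$. The bounds on $\Gamma$ are Lemma \ref{lem:wave}.
\end{proof}

\subsection{Supplementary proofs}

\begin{proof}[Proof of Lemma \ref{lem:scalar}]
(i) Let $g(\theta)=\arccos\kappa(\cos\theta)$, $\theta_0=\theta$ and $\theta_{i+1}=g(\theta_i)$. We have
\[
\kappa(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi .
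\]
So $0<g(\theta)<\theta$ on $(0,\pi/2]$, and $g(\theta)=\theta-\theta^2/(3\pi)+O(\theta^3)$. The function $1/g(\theta)-1/\theta$ is therefore continuous and positive on $(0,\pi/2]$, and equals $1/(3\pi)+O(\theta)$. This gives first $1/\theta_i\asymp1/\theta+i$, and then
\[
1/\theta_d=1/\theta+d/(3\pi)+O(\log 2d).
\]
The claims about $1-K_d(q)=1-\cos\theta_d$ follow.

By the chain rule $H_d(q)=\prod_{i<d}\phi(\theta_i)$, where
\[
\phi(\theta)=\frac{1-\cos g(\theta)}{(1-\cos\theta)(1-\theta/\pi)}=1+\frac{\theta}{3\pi}+O(\theta^2)=\frac{\theta}{g(\theta)}\,e^{O(\theta^2)} .
\]
Since $\sum_i\theta_i^2\le C$, we get $H_d(q)\asymp\theta/\theta_d\asymp1+d\theta$. Since $\theta_i\le\theta$, we get $|\log H_d(q)|\le Cd\theta$.

(ii) Write $\qb=q_d(\lambda)=\cos\theta$ and $\ell=\ell_d(\lambda)$. The minimizer is interior, because $K'(0)>0=S'(0)$ and $S(q)\to\infty$ as $q\to1$. Thus
\begin{equation}\label{eq:stat}
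\lambda K'(\qb)=S'(\qb),\qquad\text{equivalently}\qquad\lambda\ell=\qb\,H_d(\qb).
\end{equation}
Compare $\qb$ with $1-\ell/2$ in \eqref{eq:potential}, and use $K(q)\ge q$. This gives $\lambda\ell\le2\log(2/\ell)$. If $\qb\in[\eta,1-\eta]$, then by (i) the left side is at least $\eta^{3/2}d/C$ and the right side is at most $C\log(2d/\eta)$. This is impossible for large $d$.

(iii) Note that $\lambda^\star_dV_d\sim2\log d$. Let $\lambda\le(1-\eta)\lambda_d^\star$. Comparing $\qb$ with $0$ gives $S(\qb)\le\lambda V_d\le(2-\eta)\log d$ for large $d$. So $1-\qb\ge d^{\eta-2}/e$. Hence $d\theta\to\infty$, and $\ell\sim V_d$ by (i).

Now let $\lambda=(1+\eta)\lambda_d^\star$. We claim that $d\theta\to0$. If not, pass to a subsequence on which $d\theta$ is bounded below. Then $d^2\ell$ is bounded below, so $\lambda\ell\to\infty$, and \eqref{eq:stat} forces $d\theta\to\infty$. Therefore $\lambda\ell\sim2(1+\eta)\log d$. But comparing $\qb$ with $1-1/\lambda$ gives $\lambda\ell\le1+\log\lambda\sim2\log d$, a contradiction.

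Since $K$ is increasing, $q_d(\lambda)$ is nondecreasing in $\lambda$. So $d\theta\to0$ uniformly for $\lambda\ge(1+\eta)\lambda_d^\star$. Then \eqref{eq:stat} and (i) give $\lambda\ell\to1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
Propagate $x$ and $h$ through the network with the active neurons of $x$, and $x'$ and $h'$ with those of $x'$. Call the results at layer $i$ and site $s$, respectively, $g^i_s,h^i_s,g'^i_s,h'^i_s$. Fix $i$ and $s$, and let $b,f,b',f'$ be the corresponding patches of layer $i-1$ around $s$, scaled by $|F|^{-1/2}$. Then $g^i_s=\sqrt2\,(W_i)_{+,b}\,b$ and $h^i_s=\sqrt2\,(W_i)_{+,b}\,f$, and likewise with primes. The inner product of two patches is the $\Av$-average of the sitewise inner products. With $\theta=\angle(b,b')$, the WDC says that
\begin{equation}\label{eq:wdc2}
\Big\|2(W_i)_{+,b}^\T(W_i)_{+,b'}-\kappa'(\cos\theta)I-\frac{\sin\theta}{\pi}M_{b\leftrightarrow b'}\Big\|\le2\eps .
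\end{equation}
Taking $b'=b$ gives $\|h_s^i\|\le(1+2\eps)^{i/2}$, and hence the bound on $\|\Lambda_x\|$.

(i) By \eqref{eq:wdc2}, $\langle g^i_s,g'^i_s\rangle=\|b\|\|b'\|(\kappa(\cos\theta)+O(\eps))$. Induct on $i$, simultaneously for all pairs $x,x'$. The pairs $(x,x)$ and $(x',x')$ give $\|b\|,\|b'\|=1+o(1)$. Uniform continuity of $\kappa$ then gives
\[
\cos\theta=(\Av\mathcal K_{i-1}[R\circ\chi])_s+o(1),\qquad\langle g^i_s,g'^i_s\rangle=\mathcal K_i[R\circ\chi]_s+o(1).
\]
Average over $s\in\Omega$ at $i=d$.

(ii) By \eqref{eq:wdc2},
\[
\langle h^i_s,g'^i_s\rangle=\kappa'(\cos\theta)\langle f,b'\rangle+\frac{\sin\theta}{\pi}\frac{\|b'\|}{\|b\|}\langle f,b\rangle+o(1).
\]
The case $x'=x$ shows by induction that $\langle h^i_s,g^i_s\rangle=o(1)$, so $\langle f,b\rangle=o(1)$. Hence $\psi^i_s=\langle h^i_s,g'^i_s\rangle$ satisfies
\begin{equation}\label{eq:lin}
\psi^i_s=\kappa'\big((\Av\mathcal K_{i-1}[R\circ\chi])_s\big)\,(\Av\psi^{i-1})_s+o(1).
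\end{equation}
This is the linearization of \eqref{eq:kernel}. The average of $\psi^d$ over $\Omega$ is therefore $\sum_{s\in\cL}\partial_s\xi(R)\psi^0_s+o(1)$.

(iii) The proof of (ii) shows that now both $\langle f,b\rangle$ and $\langle f,b'\rangle$ are $o(1)$. Expanding $f$ in the Gram--Schmidt basis of $b,b'$ gives
\[
\sin\theta\,\|M_{b\leftrightarrow b'}f\|\le2\,\frac{|\langle f,b\rangle|}{\|b\|}+\frac{|\langle f,b'\rangle|}{\|b'\|}=o(1).
\]
The matrix $M_{b\leftrightarrow b'}$ is symmetric. So by \eqref{eq:wdc2}, the quantities $\langle h^i_s,h'^i_s\rangle$ also satisfy \eqref{eq:lin}.
\end{proof}

\section{Proofs for the random spiked models}

\subsection{From the spiked models to denoising}\label{sec:reduce}

Let $P_\mu^\perp=I-\mu\mu^\T$. We claim that the vector $z$ of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:reduce}
P^\perp_\mu z=P^\perp_\mu(\zeta\,\ys+Z),\qquad \E\big(\zeta/\sqrt k-\sqrt\gamma\big)^2\to0
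\end{equation}
as $\eps\to0$ and $c\to\infty$, uniformly in $\xs$. Here $Z\sim\mathcal N(0,I_n)$ is independent of $\xs$, of the scalar $\zeta$, and of the random orthonormal system. For denoising this is trivial.

Since $e$ is a uniformly random unit vector, $\langle e,\xs_s\rangle\to0$ in probability. Lemma \ref{lem:gram}(i) then gives $\langle\mu,\ys\rangle\to K(0)=\sqrt\alpha$.

\emph{Spiked Wigner Model.} Given $\mu$, the vector $\sqrt n\,P^\perp_\mu\mathcal H\mu$ is standard Gaussian on $\mu^\perp$. Complete it to $Z$ with an independent coordinate along $\mu$. Then \eqref{eq:reduce} holds with $\zeta=\sqrt{k\,\snr}\,\langle\mu,\ys\rangle$.

\emph{Spiked Wishart Model.} Let $\hat u=Y\mu=\langle\mu,\ys\rangle u+\sigma\mathcal Z\mu$. Given $\mu$, the matrix $\mathcal ZP^\perp_\mu$ is independent of $(u,\hat u)$. So $P^\perp_\mu\mathcal Z^\T\hat u/\|\hat u\|$ is conditionally standard Gaussian on $\mu^\perp$. This gives the identity in \eqref{eq:reduce} with $\zeta=\langle u,\hat u\rangle/(\sigma\|\hat u\|)$. By the law of large numbers, $\zeta/\sqrt N\to\sqrt{\alpha/(\sigma^2(\alpha+\sigma^2))}$, that is, $\zeta/\sqrt k\to\sqrt\gamma$. The bound $|\zeta|\le\|u\|/\sigma$ upgrades this to convergence in $L^2$.

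In both models $\alpha\,\snr\le\gamma\le\snr$.

\subsection{Proof of Theorem \ref{thm:SE}}

In this proof $o(1)$ refers to the limit in the theorem, and is measured in norm for vectors and matrices. Put $\beta^t=\nabla\xi(q^t)$, $\beta^{-1}=0$, $\Delta^t=\beta^t-\beta^{t-1}$ and $D_t=A_t-A_{t-1}$. The function $\kappa'$ is positive and strictly increasing on $[0,1]$. By induction, $q_s^{t+1}>q_s^t$ and $\Delta^t_s>0$ for all $s$ and $t$.

\medskip\noindent\textbf{Geometry of the measurements.} For each $s$, the vectors $v_s^0,v_s^1,\dots$ are orthonormal and orthogonal to $E$. So every probe lies in $\cX$, and
\[
\langle x^{t,j}_s,x^{t',j'}_s\rangle=q_s^{\min(t,t')}\qquad\text{for }(t,j)\neq(t',j').
\]
The range of $\Pi_t$ is sitewise orthogonal to $e$ and to all probes up to time $t$. By Lemma \ref{lem:gram}(iii),
\[
\Pi_tA_{t_1}^\T A_{t_2}=\Pi_t\diag(\beta^{\min(t_1,t_2)})+o(1)\qquad\text{for }t_1,t_2\le t,
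\]
where the pairs of identical probes contribute $O(1/J)$. Taking differences, and using Lemma \ref{lem:gram}(ii) for $\mu$, we get
\begin{equation}\label{eq:orth}
\Pi_tD_t^\T D_t=\Pi_t\diag(\Delta^t)+o(1),\qquad\Pi_tD_t^\T D_{t'}=o(1)\ \ (t'<t),\qquad\Pi_tD_t^\T\mu=o(1).
\end{equation}
We deduce by induction that
\begin{equation}\label{eq:U}
U_t=D_t\Pi_t+o(1),\qquad U_t^\T U_t=\diag(\Delta^t)\Pi_t+o(1).
\end{equation}
Suppose that this holds for all $t'<t$. Since $U_{t'}=U_{t'}\Pi_{t'}$ and $\Delta^{t'}>0$, every unit vector in the range of $U_{t'}$ has the form $U_{t'}h$ with $\|h\|=O(1)$. By \eqref{eq:orth}, $\Pi_tD_t^\T$ maps such a vector to $o(1)$. These ranges are orthogonal to each other and to $\mu$. Hence $P_tD_t\Pi_t=o(1)$, which gives \eqref{eq:U} at time $t$.

\medskip\noindent\textbf{Overlaps.} We show by induction on $t$ that, in probability,
\begin{equation}\label{eq:v}
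\langle v^t_s,\xs_s\rangle=\sqrt{q_s^{t+1}-q_s^t}+o(1).
\end{equation}
The projection of $\xs_s$ on $E$ has expected squared norm $\dim(E)/c=o(1)$. So if \eqref{eq:v} holds before time $t$, then
\[
\langle x^{t',j}_s,\xs_s\rangle=q^{t'}_s+o(1)\quad(t'\le t),\qquad\|\Pi_{t,s}\xs_s\|^2=1-q^t_s+o(1),
\]
uniformly in $j$. Lemma \ref{lem:gram}(ii), the continuity of $\nabla\xi$, and \eqref{eq:U} give
\[
(U_t^\T\ys)_s=\Delta^t_s\,\Pi_{t,s}\xs_s+o(1).
\]

Since $U_t^\T\mu=0$, \eqref{eq:reduce} gives $U_t^\T z=\zeta\,U_t^\T\ys+U_t^\T Z$. Condition on the orthonormal system, on $\zeta$, and on $U_0^\T Z,\dots,U_{t-1}^\T Z$. This determines $U_t$. By induction on $t$, the component of $Z$ orthogonal to the earlier ranges is still standard Gaussian. So $U_t^\T Z$ is conditionally $\mathcal N(0,U_t^\T U_t)$. By \eqref{eq:U}, the vector $n_s=c^{-1/2}(U_t^\T Z)_s$ has $\|n_s\|^2=\Delta^t_s+o(1)$ and $\langle n_s,\Pi_{t,s}\xs_s\rangle=o(1)$. Moreover
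\[
c^{-1/2}(U_t^\T z)_s=\sqrt{\gamma|\cL|}\;\Delta^t_s\,\Pi_{t,s}\xs_s+n_s+o(1).
\]
Write $\upsilon=1-q^t_s$ and $\tau=\gamma|\cL|\Delta^t_s$. By \eqref{eq:SE}, $1/(1-q_s^{t+1})=1/\upsilon+\tau$. Normalizing the last display, we see that $\langle v^t_s,\xs_s\rangle$ converges to the positive square root of
\[
\frac{\tau\upsilon^2}{1+\tau\upsilon}=\upsilon-\frac1{1/\upsilon+\tau}=q_s^{t+1}-q_s^t .
\]
This proves \eqref{eq:v}.

\medskip\noindent\textbf{Conclusion.} We have $\|\hat x_s\|^2=q^T_s$ and $\langle\hat x_s,\xs_s\rangle=q^T_s+o(1)$. By Lemma \ref{lem:gram}(i), both $\|\hat y\|^2$ and $\langle\hat y,\ys\rangle$ equal $\xi(q^T)+o(1)$, and $\xi(q^T)\ge K(0)>0$. The three limits follow. \qed

\subsection{Control of the mutual information}

In this section $\xs$ is uniform on $\cX$. We write $o(1)$ for a quantity that is smaller in absolute value than any given $\delta>0$ for all large networks. For example, $|\cL|/|\Omega|=1-o(1)$.

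Let $\mathbb P_y$ be the law of the data when the spike is $y$. For unit vectors $y,y'$, a direct Gaussian computation in either spiked model gives
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_y\,\|\,\mathbb P_{y'})=\tfrac12\,k\,\snr\,\sin^2\angle(y,y').
\end{equation}
For denoising we set $\snr=\gamma$, and the divergence is $\frac12k\,\snr\,\|y-y'\|^2$ for arbitrary $y'$. We will use the variational bound
\begin{equation}\label{eq:var}
I(\xs;Y\mid\cF)\le\E\,\mathrm{KL}\big(\mathbb P_{\ys}\,\|\,\mathbb P_{\hat y(\cF)}\big).
\end{equation}
It holds for any side information $\cF$ that is independent of $Y$ given $\xs$, and any estimator $\hat y(\cF)$.

\begin{lemma}\label{lem:upper}
In each of the three models with $\snr=\lambda$, we have $I(\xs;Y)\le k(\iota_d(\lambda)+o(1))$.
\end{lemma}

\begin{proof}
View the data as $N$ conditionally i.i.d.\ samples $Y_1,\dots,Y_N$, each with signal-to-noise ratio $\lambda/N$. In the Wishart model these are the rows. In the other two models take $N=k$ independent copies, whose average is a sufficient statistic.

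Let $\cF$ be side information, and let $x'$ be a posterior sample given $\cF$. Apply \eqref{eq:var} with $\hat y=\E[\ys\mid\cF]$, normalized in the spiked models. With Jensen's inequality, this gives
\[
I(\xs;Y_i\mid\cF)\le\frac{\lambda k}{2N}\big(1-\E\|\E[\ys\mid\cF]\|^2\big)=\frac{\lambda k}{2N}\,\E\big[1-\langle\ys,y(x')\rangle\big].
\]
Put $R_s=\langle\xs_s,x_s'\rangle$ and $\mmse(\cF)=|\cL|^{-1}\E\|\xs-\E[\xs\mid\cF]\|^2$. Then $\E R_s\ge0$ and $\sum_s\E R_s=|\cL|(1-\mmse(\cF))$.

Let $\qb=q_d(\lambda)$. At the constant profile $\qb$, the partial derivatives of $\xi$ sum to $K'(\qb)$, and each is at least $K'(\qb)/|\Omega|$ by \eqref{eq:sens}. Lemma \ref{lem:gram}(i) and the tangent plane inequality for $\xi$ give
\[
\E\langle\ys,y(x')\rangle\ge K(\qb)+K'(\qb)\big(1-\mmse(\cF)-\qb\big)-o(1).
\]
By \eqref{eq:stat}, $\tau:=\lambda K'(\qb)=\qb/(1-\qb)$. So, uniformly in $\cF$,
\begin{equation}\label{eq:step}
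I(\xs;Y_i\mid\cF)\le\frac k{2N}\big(\Theta+\tau\mmse(\cF)\big),\qquad\Theta=\lambda\ell_d(\lambda)-\qb+o(1).
\end{equation}

We now trade the samples, one at a time, for a direct observation of the latent code. Let $x^{(h)}=\sqrt{ch}\,\xs+\mathcal N(0,I_k)$ and $I_i(h)=I(\xs;Y_1,\dots,Y_i,x^{(h)})$. The I--MMSE identity \cite{GSV05} states that
\[
I_i'(h)=\tfrac k2\mmse(Y_1,\dots,Y_i,x^{(h)})\in[0,k/2].
\]
Thus \eqref{eq:step} reads $I_{i+1}\le I_i+\frac\tau NI_i'+\frac{k\Theta}{2N}$. Fix $\eta>0$. The averages $\bar I_i(h)=\eta^{-1}\int_h^{h+\eta}I_i$ satisfy the same inequality, and $\bar I_i'$ is $k/(2\eta)$-Lipschitz. By Taylor's theorem,
\[
\bar I_{i+1}(h)\le\bar I_i\Big(h+\frac\tau N\Big)+\frac{k\Theta}{2N}+\frac{k\tau^2}{4\eta N^2}.
\]
Iterate this $N$ times, and use the Gaussian capacity bound $I_0(h)\le\frac k2\log(1+h)$. We obtain
\[
I(\xs;Y)\le\bar I_N(0)\le\frac k2\Big(\log(1+\tau+\eta)+\Theta+\frac{\tau^2}{2\eta N}\Big).
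\]
Here $N\to\infty$ and $\eta$ is arbitrary. Since $\log(1+\tau)-\qb=S(\qb)$, the claim follows.
\end{proof}

The matching bound adapts the Franz--Parisi argument of El Alaoui and Krzakala \cite{EK18} to a profile of overlaps.

\begin{lemma}\label{lem:lower}
For denoising, $I(\xs;z)\ge k(\iota_d(\gamma)-o(1))$. In both spiked models, $I(\xs;Y)\ge k(\iota_d(\alpha\,\snr)-o(1))$.
\end{lemma}

\begin{proof}
\emph{Denoising.} Let $\Phi(x)=\sqrt{\gamma k}\langle Z,y(x)\rangle$, and let $dx$ be the uniform law on $\cX$. Bayes' rule gives
\[
I(\xs;z)=\frac{\gamma k}2-\E\log\mathfrak Z,\qquad\mathfrak Z=\int\exp\Big(\Phi(x)+\gamma k\langle y(x),\ys\rangle-\frac{\gamma k}2\Big)dx .
\]
Condition on $\xs$. Partition $[-1,1]^{\cL}$ into small cubes, of a size that depends on $L$ and on the desired accuracy but not on $c$. Pick a point $p$ in each cube. Let $\cX_p$ be the set of $x$ whose overlap profile with $\xs$ lies in that cube, and let $\mathfrak Z_p$ be the integral restricted to $\cX_p$.

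Each $\log\mathfrak Z_p$ is a $\sqrt{\gamma k}$-Lipschitz function of $Z$. By Gaussian concentration,
\[
\E\log\mathfrak Z\le\max_p\E\log\mathfrak Z_p+o(k).
\]
By Lemma \ref{lem:gram}(i),
\begin{equation}\label{eq:fp1}
\E\log\mathfrak Z_p=\gamma k\big(\xi(p)-\tfrac12\big)+\E\log\int_{\cX_p}e^{\Phi}dx+o(k).
\end{equation}

Put $\tau_s=\gamma|\cL|\,\partial_s\xi(p)\ge0$ and $\Psi(x)=\sum_s\sqrt{c\tau_s}\langle g_s,x_s\rangle$, with independent $g_s\sim\mathcal N(0,I_c)$. Let $\mathcal C(x,x')$ be the covariance of $\Phi$ minus that of $\Psi$. Then $\mathcal C(x,x)=\gamma k-c\sum_s\tau_s$. If $x,x'$ have overlap profile $R$, convexity of $\xi$ gives
\[
\mathcal C(x,x')=\gamma k\big(\xi(R)-\langle\nabla\xi(p),R\rangle\big)+o(k)\ge\gamma k\,\xi(p)-c\sum_s\tau_sp_s-o(k).
\]
By Gaussian integration by parts, the $t$-derivative of $\E\log\int_{\cX_p}e^{\sqrt t\,\Phi+\sqrt{1-t}\,\Psi}dx$ is one half of the mean of $\mathcal C(x,x)-\mathcal C(x,x')$, where $x,x'$ are independent samples from the corresponding Gibbs measure. Hence
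\begin{equation}\label{eq:fp2}
\E\log\int_{\cX_p}e^{\Phi}dx\le\E\log\int_{\cX_p}e^{\Psi}dx+\frac{\gamma k}2(1-\xi(p))-\frac c2\sum_s\tau_s(1-p_s)+o(k).
\end{equation}

On $\cX_p$ we have $\Psi(x)=\sum_s\langle b_s,x_s\rangle-c\sum_s\tau_sp_s+o(k)$, where $b_s=\sqrt{c\tau_s}\,g_s+c\tau_s\xs_s$. After this substitution, enlarge $\cX_p$ to $\cX$, so that the integral factorizes over sites. We have $\|b_s\|/c\to\sqrt{\tau_s+\tau_s^2}$ in $L^1$. By Laplace's method on the unit sphere,
\[
\frac1c\,\E\log\int e^{\langle b_s,x_s\rangle}dx_s\to\max_{|t|<1}\Big\{t\sqrt{\tau_s+\tau_s^2}+\tfrac12\log(1-t^2)\Big\}=\tau_s-\tfrac12\log(1+\tau_s).
\]
Combining this with \eqref{eq:fp1} and \eqref{eq:fp2},
\[
2\,\E\log\mathfrak Z_p\le\gamma k\,\xi(p)+c\sum_s\big(\tau_s-\log(1+\tau_s)-\tau_sp_s\big)+o(k).
\]

Set $q_s=\tau_s/(1+\tau_s)$, so that $\tau_s-\log(1+\tau_s)=\tau_sq_s-S(q_s)$. Up to $o(k)$, the right side equals
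\[
\gamma k\big(\xi(p)+\langle\nabla\xi(p),q-p\rangle\big)-c\sum_sS(q_s)\ \le\ \gamma k\,\xi(q)-c\sum_sS(q_s).
\]
Jensen's inequality, applied at each layer, gives $\mathcal K_d[q\circ\chi]\le\Av^d(K\circ q\circ\chi)$. So $\xi(q)$ is at most a convex combination of the numbers $K(q_s)\in[0,1]$, in which every weight is at least $1/|\Omega|$. Therefore $\xi(q)\le|\cL|^{-1}\sum_sK(q_s)+o(1)$, and
\[
2\,\E\log\mathfrak Z\le k\max_{0\le q<1}\{\gamma K(q)-S(q)\}+o(k)=k\big(\gamma-2\iota_d(\gamma)\big)+o(k).
\]
This is the claim for denoising.

\emph{Spiked models.} Use \eqref{eq:reduce}, and condition all informations on $\mu$, which is independent of $(\xs,Y)$. Fix $\eta>0$, let $Z'$ be an independent copy of $Z$, and put
\[
z_1=\zeta\ys+Z,\qquad z_2=(\sqrt{\gamma k}-\zeta)\ys+\sqrt\eta\,Z'.
\]
After rescaling, $z_1+z_2$ is a denoising observation with parameter $\gamma/(1+\eta)$. The vectors $z_1,z_2$ are independent given $(\xs,\zeta)$. So
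\[
k\,\iota_d\Big(\frac\gamma{1+\eta}\Big)-o(k)\le I(\xs,\zeta;z_1)+I(\xs,\zeta;z_2).
\]
The last term is at most $\E(\sqrt{\gamma k}-\zeta)^2/(2\eta)=o(k)$. In the first term, remove the coordinate of $z_1$ along $\mu$, and then remove the scalar input $\zeta$. Each step costs at most the capacity $\frac12\log(1+\E\zeta^2)=o(k)$ of a scalar Gaussian channel. What remains is $I(\xs;P^\perp_\mu z)\le I(\xs;Y)$. Since $\iota_d$ is continuous and increasing, $\eta$ is arbitrary, and $\gamma\ge\alpha\,\snr$, the claim follows.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor} and Proposition \ref{prop:denoise}}

Let $C_d>1$ be the smallest number satisfying
\begin{equation}\label{eq:Cd}
C_d\ge\frac{1+1/d}{\alpha}\,\sup_w\Gamma(d,w)\qquad\text{and}\qquad\frac{(C_d-1)^2}{C_d}\ge\frac1\alpha-1 .
\end{equation}
We have $\alpha=(1-V_d)^2\ge\pi^{-2}$ and $\alpha\to1$. By Theorem \ref{thm:sat}, $C_d$ is bounded and tends to $1$.

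\begin{proof}[Proof of Theorem \ref{thm:main}]
B. We have $\gamma\ge\alpha C_d\lambda\ge(1+1/d)\Gamma(d,w)\lambda$. So Theorem \ref{thm:sat} applies once $|\Omega|/|\cL|<1+1/d$. Choose $T$ such that $q^T_s\ge q_d(\lambda)-\delta/2$ for all $s$, and $\xi(q^T)\ge K(q_d(\lambda))-\delta/2$. Then apply Theorem \ref{thm:SE}.

A. Let $Y$ have $\snr=\lambda_1:=\lambda/C_d$, and put $\lambda_2=\lambda/\alpha$. Let $Y'$ be further data with the same spike, independent noise, and $\snr=\lambda_2-\lambda_1$. The pair $(Y,Y')$ is equivalent to one observation with $\snr=\lambda_2$. To see this, stack the rows in the Wishart model, and take the precision-weighted average in the Wigner model.

For any estimator $\hat y(Y)$, equations \eqref{eq:KL} and \eqref{eq:var} and Lemmas \ref{lem:upper} and \ref{lem:lower} give
\[
\frac{\lambda_2-\lambda_1}2\,\E\loss(\hat y)\ge\frac{I(\xs;Y,Y')-I(\xs;Y)}k\ge\iota_d(\lambda)-\iota_d(\lambda_1)-o(1).
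\]
Inserting $q_d(\lambda)$ in the minimum that defines $\iota_d(\lambda_1)$ shows that
\[
\iota_d(\lambda)-\iota_d(\lambda_1)\ge\tfrac12(\lambda-\lambda_1)\ell_d(\lambda).
\]
Finally, $(\lambda-\lambda_1)/(\lambda_2-\lambda_1)=(C_d-1)/(C_d/\alpha-1)$. This is at least $1/C_d$ by the second condition in \eqref{eq:Cd}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{thm:main}A with $\lambda=C_d\,\snr$, and Theorem \ref{thm:main}B with $\lambda=\snr/C_d$. Since $C_d\to1$, for large $d$ these values are at most $(1-\eta/2)\lambda_d^\star$ in case A and at least $(1+\eta/2)\lambda_d^\star$ in case B. Now use Lemma \ref{lem:scalar}(iii), and take $\delta$ small compared with $\eta\min\{V_d,1/\snr\}$. The loss is at most $1$, so the event on which the algorithm fails adds at most $\delta$ to its expectation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:denoise}]
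Part B follows from Theorems \ref{thm:SE} and \ref{thm:sat} as above. For Part A, repeat the proof of Theorem \ref{thm:main}A with $\lambda_1=\gamma$, $\lambda_2=\lambda$, and squared error in place of the loss. No factor $\alpha$ appears, by the first statement of Lemma \ref{lem:lower}.
\end{proof}

\end{document}
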